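Claude

*Autonomous unpublished manuscript*

UDC: 519.853

# Strongin's Algorithm Finds the Global Minimum of Almost Every Continuous Function

Strongin's algorithm minimizes a function while estimating its Lipschitz constant from the trials. Its convergence theorem requires a Lipschitz function and a reliability parameter that is large enough for that function. Zabotin and Chernyshevskij modified the algorithm to handle continuous functions on an interval, with a fixed accuracy ε and under a similar hypothesis. We prove that for almost every continuous function, in the sense of prevalence, neither the modification nor the hypothesis is needed. Fix any reliability parameter $r>1$ and a convex body in $\mathbb R^N$, scanned for $N>1$ by an exact Peano-type curve. The original algorithm converges to the global minimum for almost every function of a space with a given modulus of continuity if and only if that space is not the Lipschitz space. For almost every continuous function, and almost every Hölder function of order $\alpha<1$, it reaches accuracy $2\varepsilon$ within $l(\varepsilon)^N$ trials up to a power of $\ln l(\varepsilon)$, where $l(\varepsilon)$ is the least Lipschitz ε-constant of the function. A deterministic method that derives a guarantee from $l(\varepsilon)$ alone needs at least of order $l(\varepsilon)^N$ trials. In the Hölder case the error after $k$ trials is at most $k^{-\alpha/(N(1-\alpha))}$ up to logarithms, and this exponent cannot be increased for almost every function. On Brownian paths the error has exact order $1/k$ in probability.

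Keywords: Strongin's algorithm, ε-Lipschitz functions, global minimization, prevalence, convergence rate, Brownian motion

## Introduction

Deterministic global optimization has relied on the Lipschitz condition since the work of S. A. Piyavskii [Piyavskij, 1972] and B. Shubert [Shubert, 1972], whose methods take the Lipschitz constant as an input. R. G. Strongin [Strongin, 1978] replaced it by $r$ times the largest slope observed, where $r>1$ is the reliability parameter. A Peano curve carries his method over to several variables [Strongin, Sergeyev, 2000].

Convergence to the global minimum is known when the function is Lipschitz and the working constant eventually exceeds a certain multiple of the true one. The second hypothesis cannot be checked. Nor can it be dropped: for every $r$ there are functions whose minimum is missed [Hansen et al., 1992]; see also [Stephens, Baritompa, 1998].

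R. J. Vanderbei [Vanderbei, 1999] used the fact that a continuous function $f$ on a convex compact set $D$ has, for every $\varepsilon>0$, an *ε-constant*, that is, a number $L\ge0$ with
$$|f(x)-f(y)|\le L\|x-y\|+\varepsilon,\qquad x,y\in D. \tag{1}$$
We write $l(\varepsilon)$ for the least such number. Vanderbei's extension of Piyavskii's method needs an ε-constant in advance.

V. I. Zabotin and P. A. Chernyshevskij [Zabotin, Chernyshevskij, 2019] asked for a method of Strongin's type that minimizes a continuous function on a convex compact set without this knowledge. They treated an interval by subtracting ε from the observed increments, which keeps the working constant bounded. Their limit points are ε-optimal provided that the working constant reaches $2l(\varepsilon)$. Thus an unverifiable hypothesis remains, the accuracy is fixed beforehand, and the number of trials is not estimated.

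Convergence rates are known for other methods. Tree searches adapt to unknown smoothness [Munos, 2011; Bartlett et al., 2019]. For Brownian motion, the best nonadaptive methods have mean error of order $k^{-1/2}$ [Ritter, 1990], and specially designed adaptive methods converge faster than any power [Calvin et al., 2017; Grill et al., 2018]. We do not claim that Strongin's algorithm is faster than these adaptive methods. Our subject is whether estimating the constant from the trials can be justified with no assumption on its size.

In this paper we leave Strongin's algorithm unchanged and let its estimate grow. It is classical that a working constant tending to infinity leads to everywhere dense trials; see [Sergeyev, 1998] for general conditions of this kind. We show that the estimate does tend to infinity for almost every function. Moreover, it grows at the speed that makes it a substitute for $l(\varepsilon)$ for all small ε at once. For any fixed $r>1$ we obtain the following results.

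1. The algorithm converges for almost every function with a given modulus of continuity exactly when the modulus is not the Lipschitz one (Proposition 2). Among these spaces, the only one in which the algorithm fails on a non-negligible set is the one for which it was designed.
2. For almost every continuous function, and almost every Hölder function of order $\alpha<1$, accuracy $2\varepsilon$ costs at most $l(\varepsilon)^N$ trials up to logarithms (Proposition 3). This matches a lower bound for deterministic methods whose guarantee rests on knowing $l(\varepsilon)$ (Remark 1).
3. In the Hölder space, the best convergence exponent valid for almost every function is $\alpha/(N(1-\alpha))$ (Proposition 4). A uniform grid guarantees $\alpha/N$.
4. On Brownian paths the error has exact order $1/k$ in probability (Proposition 5).

Function values and the scanning curve are assumed to be exact. The exceptional sets depend on $r$ and on the curve, and the constants in items 2 and 3 depend on the function.

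## Description of the algorithm and proof of its convergence

Let $D\subset\mathbb R^N$ be a convex compact set with nonempty interior. Fix a map $p$ of $[0;1]$ onto $D$ such that, for some $H$, all $t,t'$ and all Borel sets $E$,
$$\|p(t)-p(t')\|\le H|t-t'|^{1/N},\qquad \operatorname{mes}p^{-1}(E)\le H\operatorname{vol}E. \tag{2}$$
For $N=1$ an affine map will do, and for a cube the Hilbert curve. In general one composes the Hilbert curve with a radial bi-Lipschitz map of the cube onto $D$.

Suppose that some points of $[0;1]$ are pairwise at least $s^N$ apart, where $0<s\le1$. Then the number of them with images in a given closed ball of radius $Rs$ is at most
$$B(R)=\lceil C_0(R+1)^N\rceil,\qquad C_0=C_0(N,H). \tag{3}$$
Indeed, these points are adjacent to nonoverlapping intervals of length $s^N/2$, which $p$ maps into a ball of radius $(R+H)s$.

Put $z(t)=f(p(t))$. For an interval $J=[u;v]$ we call $\rho(J)=(v-u)^{1/N}$ its *size*, and write $d(J)=z(v)-z(u)$ and $z_J=\min\{z(u),z(v)\}$.

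**Algorithm S** [Strongin, 1978; Strongin, Sergeyev, 2000].

In: a continuous function $f$ on $D$ and a number $r>1$.

Out: the trial points $t_k$ and the records $z_k^*=\min_{i\le k}z(t_i)$.

**Step 0.** Evaluate $z$ at $t_0=0$ and $t_1=1$. Put $k=1$.

**Step 1.** The points $t_0,\dots,t_k$ divide $[0;1]$ into $k$ *current* intervals $J$. Calculate
$$M_k=\max_J\frac{|d(J)|}{\rho(J)}. \tag{4}$$
Put $m_k=rM_k$ if $M_k>0$, and $m_k=1$ otherwise.

**Step 2.** Let $I_k$ be the leftmost current interval $J=[u;v]$ that maximizes
$$R_k(J)=m_k\rho(J)+\frac{d(J)^2}{m_k\rho(J)}-2\bigl(z(u)+z(v)\bigr). \tag{5}$$
Put $\rho_k=\rho(I_k)$.

**Step 3.** For $I_k=[u;v]$ evaluate $z$ at
$$t_{k+1}=\frac{u+v}2-\frac{\operatorname{sign}d(I_k)}{2r}\left(\frac{|d(I_k)|}{M_k}\right)^N, \tag{6}$$
or at the midpoint if $M_k=0$. Increase $k$ by one and return to step 1.

We write $f_*=\min_Df$ and $e_k=z_k^*-f_*$, and say that the algorithm *converges* if $e_k\to0$. The usual termination rule with tolerance $\rho\in(0;1]$ stops at the iteration
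$$T(\rho)=\min\{k:\rho_k\le\rho\},$$
after $T(\rho)+1$ trials.

Put $\kappa=1-1/r$ and $\theta=(\kappa/2)^{1/N}$. By (6), both parts of $I_k$ have size at least $\theta\rho_k$, so
$$|t_{k+1}-t_i|\ge(\theta\rho_k)^N,\qquad i\le k. \tag{7}$$
Hence $\rho_k\to0$ and $T(\rho)$ is finite. At every iteration $k\le T(\rho)$, all current intervals have size greater than $\theta\rho$.

Formula (5) can be rewritten as
$$R_k(J)=\frac{(m_k\rho(J)-|d(J)|)^2}{m_k\rho(J)}-4z_J .$$
The fraction lies between $\kappa^2m_k\rho(J)$ and $m_k\rho(J)$. Comparing $I_k$ first with an interval adjacent to the record point, and then with an arbitrary current interval $J$, we get
$$z_{I_k}\le z_k^*+rM_k\rho_k/4, \tag{8}$$
$$\kappa^2rM_k\,\rho(J)\le4(z_J-z_k^*)+rM_k\rho_k. \tag{9}$$
Both inequalities are trivial if $M_k=0$.

We begin with a statement that holds for every continuous function.

**Proposition 1.** *There is $K=K(r,N,H)$ such that, for every continuous $f$, every $\varepsilon>0$ and every $\rho\in(0;1]$,*
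$$M_{T(\rho)}>K\,l(\varepsilon)\quad\text{implies}\quad e_{T(\rho)}\le2\varepsilon.$$
*In particular, the algorithm converges if the numbers $M_{T(\rho)}$ are unbounded.*

*Proof.* Write $M=M_{T(\rho)}$ and $l=l(\varepsilon)$. By (1) and (2), $M\le Hl+\varepsilon/(\theta\rho)$. If $K\ge2H$, this gives $M\rho\le2\varepsilon/\theta$.

Let $J$ be a current interval containing a preimage of a global minimizer, and let $s=\rho(J)$. Then $z_J-f_*\le Hls+\varepsilon$, and (9) yields
$$\kappa^2rMs\le4Hls+4\varepsilon+2r\varepsilon/\theta .$$
If also $K\ge8H/(\kappa^2r)$, it follows that $Ms\le C_1\varepsilon$ with $C_1=C_1(r,N)$. Therefore $e_{T(\rho)}\le Hls+\varepsilon\le(1+HC_1/K)\varepsilon$. It remains to require $K\ge HC_1$. □

The difficulty is to bound $M_{T(\rho)}$ from below. The algorithm chooses its own trial points, and a nowhere differentiable function can be Lipschitz on them. For $N>1$ a new trial may also fall next to an old one that is far away along the curve. The next lemma shows that at every scale some trial is made at a new location.

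**Lemma 1.** *There are $a_1,a_2\in(0;1)$, depending only on $r,N,H$, with the following property. For every continuous $f$ and every $\rho\in(0;1)$ there is $k<T(a_1\rho)$ such that*
$$\rho_k\le\rho,\qquad \|p(t_{k+1})-p(t_i)\|>a_2\rho\quad\text{for all }i\le k. \tag{10}$$

*Proof.* Put $B_1=B(1)$, $B_2=B((H+1)/\theta)$ and $q=B_1B_2+1$. Let $a_1=\theta^q$, $s=\theta a_1\rho$ and $a_2=\theta a_1/B_1$. Consider the points $t_0,\dots,t_T$, where $T=T(a_1\rho)$. They are pairwise at least $s^N$ apart.

Call $t_{k+1}$ *fine* if $\rho_k\le\rho$. Call the other points, including $t_0$ and $t_1$, *coarse*. By (7), coarse points are pairwise at least $(\theta\rho)^N$ apart.

Suppose that the lemma fails. Then the image of each fine point is within $s/B_1$ of the image of an earlier point. Start from a fine point and pass repeatedly to such an earlier point. We reach a coarse point in fewer than $B_1$ moves, since otherwise $B_1+1$ points would have images in a ball of radius $s$. Thus the image of each fine point is within $s$ of the image of a coarse one.

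The interval $I_T$ has size at most $\theta^q\rho$. So the last $q$ divisions that produced it were made at fine points lying in one interval of size at most $\rho$. The coarse points associated with them have images in a ball of radius $(H+1)\rho$. By (3) there are at most $B_2$ such coarse points, and each is associated with at most $B_1$ fine points. This contradicts $q>B_1B_2$. □

We now define the function spaces. A *modulus* is a positive nondecreasing function $\omega$ on $(0;\infty)$ such that $\omega(t)/t$ is nonincreasing. Let $C^\omega$ be the Banach space of continuous functions on $D$ with finite norm
$$\max|f|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(\|x-y\|)} .$$
The choice $\omega\equiv1$ gives the space of all continuous functions, and $\omega(t)=t^\alpha$ gives the Hölder space $C^\alpha$. If $\omega(t)/t$ is bounded, $C^\omega$ is the Lipschitz space.

Following [Hunt et al., 1992], a Borel subset $S$ of a Banach space is *shy* if some compactly supported probability measure vanishes on all translates of $S$. A property holds for *almost every* element if it holds outside a shy set. As shown in that work, finite unions of shy sets are shy, nonempty open sets are not shy, and in finite dimension the shy sets are the Lebesgue null sets.

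To prove that $S$ is shy, it suffices to find a random element $X$ of a separable closed subspace such that $P(g+X\in S)=0$ for every $g$. Indeed, the law of $X$ can be restricted to a compact set of positive measure. The trial points are Borel functions of $f$ in the uniform norm, so the exceptional sets below are Borel.

Let $\mathcal Q_j$ be the family of closed dyadic cubes of side $2^{-j}$ that meet $D$. For $Q\in\mathcal Q_j$ put
$$\varphi_Q(x)=\max\{0,\,1-2^j\operatorname{dist}(x,Q)\},\qquad Q^+=\{x:\varphi_Q(x)>0\}.$$
The set $Q^+$ has diameter at most $(\sqrt N+2)2^{-j}$. Each point lies in at most $3^N$ such sets of one level. We use the random series
$$X=\sum_{j\ge1}c_j\sum_{Q\in\mathcal Q_j}\xi_Q\varphi_Q \tag{11}$$
with numbers $c_j\ge0$ and independent coefficients $\xi_Q$. Since $\omega(t)\ge\omega(2^{-j})\min\{1,2^jt\}$, the norm in $C^\omega$ of its $j$th term is at most a constant times
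$$\frac{c_j}{\omega(2^{-j})}\max_{Q\in\mathcal Q_j}|\xi_Q|. \tag{12}$$
Such series are a standard tool in the study of prevalence; see, for example, [Clausel, Nicolay, 2010]. Part (b) of the next lemma adapts the idea of the isolation lemma [Mulmuley et al., 1987].

**Lemma 2.** *Let $g$ be continuous, let (11) converge uniformly almost surely, and put $f=g+X$. There are $a,c>0$ and $j_0$, depending only on $r$, $D$ and $H$, such that the following holds whenever $j\ge j_0$, $c_j>0$ and $\eta>0$.*

*(a) If the $\xi_Q$ have densities bounded by $1/2$, then with probability at least $1-\eta$*
$$M_{T(\rho)}\ge c\,\eta\,2^jc_j\quad\text{for all }\rho\in[a2^{-j-1};\,a2^{-j}].$$

*(b) If the $\xi_Q$ have density $e^{-|t|}/2$, then with probability at least $1-3^N\eta$ every global minimizer $x_*$ satisfies*
$$f(x)>f_*+\eta c_j\quad\text{whenever }\|x-x_*\|\ge(\sqrt N+1)2^{-j}.$$

*Proof.* (a) Put $\rho'=(\sqrt N+2)2^{-j}/a_2$, which is less than $1$ for large $j$. Let $\sigma$ be the least $k$ satisfying (10) with $\rho'$ in place of $\rho$. Let $u$ be the left end of $I_\sigma$, and put $\Delta=z(t_{\sigma+1})-z(u)$.

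Order $\mathcal Q_j$, and let $E_Q$ be the event that $Q$ is the first cube containing $p(t_{\sigma+1})$. On $E_Q$ the points $p(t_0),\dots,p(t_\sigma)$ lie outside $Q^+$. Changing $\xi_Q$ alone therefore changes neither the values at these points, nor $\sigma$, nor $t_{\sigma+1}$.

So $E_Q$ is determined by the other coefficients. On this event $\Delta$ equals $c_j\xi_Q$ plus a function of the other coefficients. Hence $P(E_Q,\ |\Delta|\le\eta c_j)\le\eta P(E_Q)$. Summing over $Q$ gives $P(|\Delta|\le\eta c_j)\le\eta$.

Now let $a_1\rho'/2\le\rho\le a_1\rho'$; this determines $a$. By Lemma 1, $T(\rho)>\sigma$. At iteration $T(\rho)$ the segment $[u;t_{\sigma+1}]$ consists of at most $(2/(\theta a_1))^N$ current intervals, each of size at most $\rho'$. Thus $M_{T(\rho)}\ge(\theta a_1/2)^N|\Delta|/\rho'$, which proves (a).

(b) For large $j$ no set $Q^+$ contains $D$. Put $U_Q=\min_{D\cap Q}f$ and $V_Q=\min_{D\setminus Q^+}f$. Neither $U_Q-c_j\xi_Q$ nor $V_Q$ depends on $\xi_Q$. The distribution function $F$ of $\xi_Q$ satisfies $F'\le F$, so $F(t)-F(t-\eta)\le\eta F(t)$. Conditioning on the other coefficients, we obtain
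$$P(V_Q-\eta c_j\le U_Q\le V_Q)\le\eta\,P(U_Q<V_Q).$$

If $U_Q<V_Q$, all global minimizers lie in $Q^+$. This happens for at most $3^N$ cubes at once. Hence, with probability at least $1-3^N\eta$, no cube satisfies $V_Q-\eta c_j\le U_Q\le V_Q$. For a cube containing $x_*$ we have $U_Q=f_*\le V_Q$, and therefore $V_Q>f_*+\eta c_j$. □

**Proposition 2.** *Fix $r>1$ and a modulus $\omega$. Algorithm S converges for almost every $f\in C^\omega$ if and only if $\omega(t)/t\to\infty$ as $t\to0$. In particular, it converges for almost every continuous function on $D$.*

*Proof.* Let $\omega(t)/t\to\infty$. Choose $j_1<j_2<\dots$ with $2^{j_i}\omega(2^{-j_i})\ge8^i$. Put $c_{j_i}=2^{-i}\omega(2^{-j_i})$, put $c_j=0$ for the other $j$, and take the $\xi_Q$ uniform on $[-1;1]$. By (12), the series converges in $C^\omega$.

Fix $g\in C^\omega$ and apply Lemma 2(a) at level $j_i$ with $\eta=2^{-i}$. By the Borel–Cantelli lemma, almost surely $M_{T(a2^{-j_i})}\ge c2^i$ for all large $i$. Proposition 1 gives convergence for $g+X$.

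Now let $C^\omega$ be the Lipschitz space. Take a closed ball $G\subset D$ that does not contain $p(0)$. Let $\mathcal U$ consist of the functions with Lipschitz constant less than $L$ and with $f>f(p(0))+1$ on $G$. For large $L$ this is a nonempty open set.

For $f\in\mathcal U$ we have $M_k\le LH$. If $p(t_{k+1})\in G$, then (8) gives
$$1<z(t_{k+1})-z_k^*\le(1+r/4)LH\rho_k .$$
By (7), the total number of trials in $G$ is therefore less than some $n$ independent of $f\in\mathcal U$.

Choose Lipschitz functions $w_1,\dots,w_n\ge0$ with disjoint supports in $G$, each with maximum $L\operatorname{diam}D+1$. For every $f\in\mathcal U$, some $w_i$ vanishes at all trial points. The algorithm makes the same trials for $f-w_i$ as for $f$, while $\min(f-w_i)\le f_*-1$. So $n$ translates of the set of functions on which the algorithm fails cover $\mathcal U$, and that set is not shy. □

We turn to the number of trials. In Propositions 3 and 4 the positive constants $c,C$ may depend on $f$ and on the fixed data, but not on $\rho$, $\varepsilon$ or $k$.

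**Proposition 3.** *Fix $r>1$ and a modulus $\omega$ such that $\omega(t)/t^\beta$ is nonincreasing for some $\beta\in[0;1)$. Put $\gamma=5\beta/(1-\beta)$, $\lambda=\ln(e/\rho)$ and $\Omega=\omega(\rho)/\rho$. For almost every $f\in C^\omega$ and all sufficiently small $\rho$,*
$$c\lambda^{-5}\Omega\le M_{T(\rho)}\le C\Omega, \tag{13}$$
$$e_{T(\rho)}\le C\lambda^\gamma\omega(\rho), \tag{14}$$
$$c(\lambda^{-5}\Omega)^N\le T(\rho)\le C\lambda(\lambda^\gamma\Omega)^N. \tag{15}$$
*Moreover, for all sufficiently small $\varepsilon$, with $l(\varepsilon)$ the least ε-constant of this same function,*
$$e_k\le2\varepsilon\quad\text{whenever}\quad k\ge C\,l(\varepsilon)^N\bigl(\ln l(\varepsilon)\bigr)^{1+5N/(1-\beta)}. \tag{16}$$

*Proof.* Take $c_j=j^{-3}\omega(2^{-j})$ and coefficients with density $e^{-|t|}/2$. The expected maximum in (12) is $O(j)$, so (11) converges in $C^\omega$ almost surely. Apply Lemma 2 with $\eta=j^{-2}$. For every $g\in C^\omega$, almost surely both of its conclusions hold for $g+X$ and all large $j$. Hence they hold, for all large $j$, for almost every $f\in C^\omega$. Fix such an $f$.

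Part (a) gives the lower bound in (13). Since $j^{-5}\omega(2^{-j})\ge2^{-j}$ for large $j$, part (b) shows that the minimizer $x_*$ is unique and
$$f(x)-f_*\ge c\|x-x_*\|,\qquad x\in D. \tag{17}$$
On an interval of size $s$ the function $z$ oscillates by at most $C\omega(s)$. Up to iteration $T(\rho)$ all sizes exceed $\theta\rho$, so
$$M_k\le C\Omega,\qquad k\le T(\rho). \tag{18}$$
This completes the proof of (13).

At iteration $T(\rho)$ let $J$ be a current interval containing a preimage of $x_*$, and let $s=\rho(J)$. Then $z_J-f_*\le C\omega(s)$, and (9) gives $M_{T(\rho)}s\le C\omega(s)+CM_{T(\rho)}\rho$. So either $s\le C\rho$, or $s\ge\rho$ and
$$M_{T(\rho)}\le C\omega(s)/s\le C\Omega(\rho/s)^{1-\beta}.$$
In both cases (13) implies $s\le C\lambda^{5/(1-\beta)}\rho$. Thus $e_{T(\rho)}\le C\omega(s)\le C\lambda^\gamma\omega(\rho)$, which is (14). After enlarging $C$, it holds for all $\rho\in(0;1]$.

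Let $k<T(\rho)$. Then $\rho_k>\rho$ and $k\ge T(\rho_k)$. Applying (14) with tolerance $\rho_k$, we get
$$e_k\le e_{T(\rho_k)}\le C\lambda^\gamma\omega(\rho_k)\le C\lambda^\gamma\Omega\rho_k .$$
By (8) and (18), $z_{I_k}-f_*\le C\lambda^\gamma\Omega\rho_k$. Since $\Omega\ge\omega(1)$, (17) and (2) now give
$$\|p(t_{k+1})-x_*\|\le C\lambda^\gamma\Omega\rho_k .$$
By (7) and (3), at most $C(\lambda^\gamma\Omega)^N$ of these iterations have $\rho_k$ in a given range $(s;2s]$. At most $C\lambda$ such ranges cover $(\rho;1]$. This proves the upper bound in (15).

By (18), $M_{T(\rho)}\rho\le C$. So (9) shows that every current interval at iteration $T(\rho)$ has size at most $C/M_{T(\rho)}$. There are $T(\rho)$ such intervals and their lengths sum to one. Hence $T(\rho)\ge cM_{T(\rho)}^N$, and the lower bound in (15) follows.

By (13), $f$ is not Lipschitz, so $l(\varepsilon)\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$ take the largest $\rho=2^{-i}$, $i\ge0$, for which the left side of (13) exceeds $Kl(\varepsilon)$. This $\rho$ tends to zero with $\varepsilon$, and Proposition 1 gives $e_{T(\rho)}\le2\varepsilon$. The maximality of $\rho$ gives $\Omega\le C\lambda^5l(\varepsilon)$. Since $\Omega\ge\omega(1)\rho^{\beta-1}$, it also gives $\lambda\le C\ln l(\varepsilon)$. Substitution in (15) proves (16). □

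REMARK 1. The standard covering argument shows what knowledge of $l(\varepsilon)$ can achieve. Suppose that a deterministic method guarantees an error below $1$ for all continuous functions with ε-constant $L=l(\varepsilon)>0$, and run it on $f$. The balls of radius $(\max f-f_*+1)/L$ about its trial points and its answer must cover $D$. Otherwise, for an uncovered point $y$, the function
$$\min\{f(x),\ f_*-1+L\|x-y\|\}$$
satisfies (1), produces the same run and gives an error of at least $1$.

Such a method therefore makes at least $c\,l(\varepsilon)^N-1$ trials on $f$. By (16), for almost every $f$, Algorithm S reaches accuracy $2\varepsilon$ at this cost up to logarithms, although it knows neither ε nor $l(\varepsilon)$. It does not produce a certificate.

**Proposition 4.** *Fix $r>1$ and $0<\alpha<1$, and put $\chi=\alpha/(N(1-\alpha))$. For almost every $f\in C^\alpha$,*
$$e_k\le k^{-\chi}(\ln k)^{C}\quad\text{for all large }k.$$
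*On the other hand, on a set of functions that is not shy, $e_k\ge k^{-\chi}(\ln k)^{-C}$ for infinitely many $k$.*

*Proof.* Every $f\in C^\alpha$ has $l(\varepsilon)\le C\varepsilon^{-(1-\alpha)/\alpha}$. So the first assertion follows from (16).

Let $S$ be the set of $f\in C^\alpha$ with $e_{T(\rho)}\ge\rho^\alpha$ for infinitely many $\rho=2^{-j}$. If $f\in S$ satisfies the lower bound in (15), it has the required property along $k=T(\rho)$. It therefore suffices to prove that $S$ is not shy. Let $\mu$ be any compactly supported probability measure on $C^\alpha$, and let $A$ bound the norms on its support. We construct a translate of $S$ of positive measure.

Fix a dyadic cube $Q_0\subset D$ of side $s_0<1$, and put $s_i=2^{-\nu i}s_0$. By (3), at most $B'=B(\sqrt N/\theta)$ of the points $t_0,\dots,t_{T(s_i)}$ have images in a given cube of side $s_i$, whatever the objective function. Choose the integer $\nu$ so large that a dyadic cube of side $s_i$ contains $2B'$ disjoint sets $Q^+$, with $Q$ dyadic of side $s_{i+1}$. Given $Q_i$, choose $Q_{i+1}$ uniformly at random among these $2B'$ cubes. Put
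$$g=-A'\sum_{i\ge0}s_i^\alpha\varphi_{Q_i},$$
where the constant $A'$ will be large. Since $\sum_is_i^\alpha\min\{1,t/s_i\}\le Ct^\alpha$, we have $g\in C^\alpha$.

Fix $h$ in the support of $\mu$. Put $f=h+g$, and let $f_i$ be the same sum with the series truncated after its $i$th term. We claim that, for $A'$ large in terms of $A$, $\nu$, $s_0$, $\alpha$ and $D$,
$$f_i(x)\ge f_i(y)-A(\sqrt N+2)s_i^\alpha,\qquad x\in D,\ y\in Q_i .$$
All the bumps in $f_i$ equal $1$ at $y$. If $x\in Q_i^+$, the claim follows from the Hölder condition for $h$. Otherwise let $n\le i$ be the least index with $x\notin Q_n^+$. Then $\|x-y\|\le Cs_n$, while the $n$th bump alone contributes $A's_n^\alpha$ to $f_i(x)-f_i(y)$. So this difference is nonnegative for large $A'$, and the claim is proved.

On $Q_{i+1}$ we have $f\le f_i-A's_{i+1}^\alpha$. Enlarging $A'$, we obtain $f_*\le\min f_i-s_i^\alpha$ for every $i$.

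Given $Q_0,\dots,Q_i$, run the algorithm on $f_i$ up to iteration $T(s_i)$. With probability at least $1/2$ the set $Q_{i+1}^+$ contains none of its trials. Since $f=f_i$ outside this set, the run on $f$ is then the same, and $e_{T(s_i)}\ge s_i^\alpha$. By Fatou's lemma, this occurs for infinitely many $i$ with probability at least $1/2$.

Membership in $S$ is a Borel condition in the uniform norm, so Fubini's theorem applies. It yields a realization of $g$ with $\mu(S-g)\ge1/2$. □

REMARK 2. The proof of Proposition 3 applies to $g+\tau X$ for every $g\in C^\omega$ and every $\tau>0$. Thus an arbitrarily small random perturbation of any given objective, including a Lipschitz one, makes Algorithm S converge almost surely to the minimum of the perturbed function. All the proofs also remain valid if the maximum in (4) is taken over all pairs of trial points.

For Brownian motion the logarithms can be removed. Let $N=1$, $D=[0;1]$ and $p(t)=t$. Size is then length, and $M_k$ is nondecreasing.

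**Proposition 5.** *Let $f=W$ be a standard Brownian motion, and fix $r>1$. For every $\delta>0$ there is $K_\delta$ such that, for each sufficiently small $\rho$ and each sufficiently large $k$, with probability at least $1-\delta$ all the numbers*
$$\sqrt\rho\,T(\rho),\qquad \sqrt\rho\,M_{T(\rho)},\qquad e_{T(\rho)}/\sqrt\rho,\qquad M_k/k,\qquad k\,e_k$$
*lie between $1/K_\delta$ and $K_\delta$.*

*Proof.* Here $c,C$ depend only on $r$, and $s$ runs through $1,1/2,1/4,\dots$ We use three standard facts [Karatzas, Shreve, 1991].

- Brownian motion stays above $-x$ for a time $\tau$ with probability at most $x/\sqrt\tau$.
- Given its values at finitely many points, the path between them consists of independent Brownian bridges. By induction on the trials, this also holds for adaptively chosen points, and hence at the iterations $T(\rho)$.
- A bridge of length $\tau$ from $0$ to $d\ge0$ reaches $-x$ with probability $\exp(-2x(x+d)/\tau)$.

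*1. Counting near-optimal windows.* Call the intervals $[is;(i+2)s]\cap[0;1]$, $0\le i<1/s$, *windows* of scale $s$. Every interval of length at most $s$ lies in one of them. Let $n(s,u,v)$ be the number of windows on which the minimum of $W$ is at most $f_*+u\sqrt s$ and the oscillation is at least $v\sqrt s$. We claim that
$$\mathsf E\,n(s,u,v)\le Cu^2e^{-cv^2},\qquad u\ge1,\ v\ge0. \tag{19}$$

Consider a window $[t';t'']$ with oscillation $Y$. If it is counted, the processes $W(t'-\cdot)-W(t')$ and $W(t''+\cdot)-W(t'')$ do not fall below $-(u\sqrt s+Y)$. They are independent of each other and of $Y$. For $x\ge\sqrt s$ we have $\min\{1,x/\sqrt\tau\}\le2x/\sqrt{\tau+s}$. So the probability that the window is counted is at most
$$\frac{4\,\mathsf E\bigl[(u\sqrt s+Y)^2;\ Y\ge v\sqrt s\bigr]}{\sqrt{(t'+s)(1-t''+s)}}\le\frac{Cu^2e^{-cv^2}s}{\sqrt{(t'+s)(1-t''+s)}} .$$
Summing over the windows gives (19).

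*2. The lower bound for $M_{T(\rho)}$.* Let $\rho<\theta$. The interval selected at iteration $T(\rho/\theta)$ has length in $(\rho;\rho/\theta]$, so this iteration precedes $T(\rho)$. The new value is conditionally Gaussian with variance at least $\theta\rho/2$. Therefore
$$P\bigl(M_{T(\rho)}<\eta/\sqrt\rho\bigr)\le C\eta. \tag{20}$$

*3. The upper bound for the error.* Let $v\ge1$. By (19) and (20), with probability at least $1-C/v$ we have $M_{T(\rho)}\ge1/(v\sqrt\rho)$ and $n(s,1,v(s/\rho)^{1/4})=0$ for all $s\ge\rho$. On this event take, at iteration $T(\rho)$, a current interval $J$ containing a minimizer, and the least $s\ge\max\{\rho(J),\rho\}$.

Then $z_J-f_*\le vs^{3/4}\rho^{-1/4}$, and (9) gives $s\le C(v^2s^{3/4}\rho^{1/4}+\rho)$. Hence $s\le Cv^8\rho$ and $e_{T(\rho)}\le Cv^7\sqrt\rho$. Thus
$$P\bigl(e_{T(\rho)}>x\sqrt\rho\bigr)\le Cx^{-1/7}. \tag{21}$$
This also holds for $\theta\le\rho\le1$, because the error never exceeds the oscillation of $W$.

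*4. The upper bounds for $M_{T(\rho)}$ and $T(\rho)$.* Let $b\ge1$ and $L=b/\sqrt\rho$. By (21), outside an event of probability at most $Cb^{-1/7}$ we have $M_1\le L$ and $e_{T(s)}\le Ls$ for all $s\ge\rho$. Assume these inequalities.

Let $k<T(\rho)$ and $M_k\le L$, and take the least $s\ge\rho_k$. Since $k\ge T(s)$, (8) gives $z_{I_k}-f_*\le(1+r)Ls$. So a window containing $I_k$ is counted by $n(s,u_s,0)$, where $u_s=(1+r)L\sqrt s$. If in addition $M_{k+1}>L$, the oscillation on this window is at least $\theta Ls/2$. By (19), such a window exists for some $s\ge\rho$ with probability at most
$$C\sum_{s\ge\rho}L^2s\,e^{-cL^2s}.$$
This tends to zero as $b\to\infty$, uniformly in $\rho$. Hence $M_{T(\rho)}\le L$ with probability as close to one as we wish.

By (7), a window of scale $s$ contains at most $C$ intervals $I_k$ with $s/2<\rho_k\le s$. On the event just described, therefore,
$$T(\rho)\le1+C\sum_{s\ge\rho}n(s,u_s,0).$$
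The expectation of this sum is at most $C\sum_s\min\{L^2s,1/s\}\le CL$. Markov's inequality gives the upper bound for $\sqrt\rho\,T(\rho)$.

*5. The remaining lower bounds.* By (9), every current interval at iteration $T(\rho)$ has length at most $C(\max W-\min W)/M_{T(\rho)}+C\rho$. Together with (20), this gives the lower bound for $\sqrt\rho\,T(\rho)$.

At the same iteration, an interval adjacent to the record point has length greater than $\theta\rho$ and slope at most $M_{T(\rho)}$ in absolute value. The formula for the bridge gives
$$P\bigl(e_{T(\rho)}<\eta\sqrt\rho,\ M_{T(\rho)}\le L\bigr)\le2\eta^2/\theta+2\eta b .$$
Choosing first $b$ large and then $\eta$ small completes the proof for the first three numbers.

Finally, let $K'$ be a constant that works for these three numbers with probability $1-\delta/3$. With probability at least $1-2\delta/3$ their bounds hold at both tolerances $(K'/k)^2$ and $(K'k)^{-2}$. In particular,
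$$T\bigl((K'/k)^2\bigr)\le k\le T\bigl((K'k)^{-2}\bigr).$$
The monotonicity of $M_k$ and $e_k$ gives the assertion with $K_\delta=K'^2$. □

We end with two examples.

EXAMPLE 1. The first test function of [Zabotin, Chernyshevskij, 2019] is
$$f_1(x)=\min\{\sqrt{|x+4|}-1;\ \sqrt{|x+1|}-1.005;\ \sqrt{|x-3|}+0.5\},\qquad x\in[-5;5].$$
We show that Algorithm S converges to its exact minimum for every $r>1$.

Here $M_1>0$. Suppose that $M_k\le M$ for all $k$, and let $\bar t$ be a limit point of the trials. By (8), $z(\bar t)=\lim z_k^*$, so no trial value is below $z(\bar t)$. The current intervals containing $\bar t$ shrink to zero. If $\bar t$ is not a trial point, this is because they are divided infinitely often. If it is, this follows from (9).

Thus trials approach $\bar t$ from each available side. Since $f_1$ is piecewise strictly monotone, $p(\bar t)$ is a local minimizer, and hence one of the three square-root cusps. But $|z(t_i)-z(\bar t)|\le M|t_i-\bar t|$ for all $i$, which is impossible at a cusp. So $M_k\to\infty$, and Proposition 1 applies.

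EXAMPLE 2. Let $f=W$, and put $s=4\varepsilon^2/\ln(1/\varepsilon)$. With probability tending to one as $\varepsilon\to0$, one of $\lfloor1/s\rfloor$ independent increments over intervals of length $s$ exceeds $\sqrt{s\ln(1/s)}\ge2\varepsilon$. Then
$$l(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{4\varepsilon}.$$
By Remark 1, a deterministic method whose guarantee rests on the exact ε-constant needs at least of order $\varepsilon^{-1}\ln(1/\varepsilon)$ trials. By Proposition 5, Algorithm S with tolerance $\rho=(\varepsilon/K_\delta)^2$ stops by iteration $K_\delta^2/\varepsilon$ with error at most ε, with probability at least $1-\delta$. The saving arises because $l(\varepsilon)$ is determined by the roughest part of the whole path, whereas the algorithm uses short intervals only where the path is nearly minimal.
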